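\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\id}{{\rm Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Markowitz portfolio selection from observed prices in rough Stein--Stein models: a phase transition in the leverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the rough Stein--Stein model, prices show the volatility $|Y|$, whereas the known Markowitz portfolio uses the signed history of the Gaussian factor $Y$. We ask whether this history can be recovered from prices. For one asset and every Hurst index $H<1/2$, we prove that there is a critical leverage $\rho_c(H)\in(0.996,1)$: prices determine $Y$ when $\rho_c(H)<|\rho|<1$, and they do not when $|\rho|<\rho_c(H)$. The threshold is below one for all $H\ne1/2$, and $1-\rho_c(H)$ has exact order $(H-1/2)^2$ near $1/2$. For $H$ close to one, $|Y|$ alone determines $Y$. For several correlated assets we give an explicit sufficient condition for $Y$ to remain hidden. We also prove that price-based strategies reach the efficient frontier if and only if prices determine $Y$. This equivalence assumes a positivity condition on the Riccati operator, a connected correlation graph, nonzero leverages and at least one Hurst index different from $1/2$. The exact value of $\rho_c(H)$ is left open.
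\end{abstract}

\section{Introduction}

The evidence that volatility is rough \citep{GJR} has led to several explicit solutions of the \citet{Mar} problem in non-Markovian markets. \citet{HW} treat the Volterra Heston model. \citet{AMP} treat multivariate affine and quadratic Volterra models, and base their numerical study on a quadratic model, the rough version of the model of \citet{SS} and \citet{SZ}. Later work covers power utility \citep{AD} and jumps \citep{DG}.

These solutions assume that the investor sees the state of the model. In models of Heston type the state is the variance, which can be read from the quadratic variation of prices. In the Stein--Stein model the state is a Gaussian process $Y$, and the quadratic variation only gives $Y^2$. Each time $Y$ vanishes, the investor may lose track of its sign.

In the classical case $H=1/2$ the sign is lost, but it is not needed, because the optimal amount invested does not depend on it. For $H\neq1/2$ both points have to be reconsidered. The optimal portfolio involves the whole signed past of $Y$. On the other hand, memory couples the excursions of $Y$ at all scales, so a single price path might reveal their signs. The aim of this paper is to decide
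\begin{itemize}
\item[(i)] when prices determine the factor, and
\item[(ii)] when the efficient frontier can be reached by an investor who sees only prices.
\end{itemize}

\noindent{\bf Main contributions.} Throughout, Hurst indices lie in $(0,1)$, leverages lie in $(-1,1)$, and the graph of nonzero correlations between the assets is connected. We obtain:
\begin{itemize}
\item {\bf A phase transition} for one asset (Theorem~\ref{T:phase}). Prices determine $Y$ above a critical leverage $\rho_c(H)$, and not below it. We prove that $\rho_c(H)<1$ exactly when $H\ne1/2$, and that $1-\rho_c(H)\asymp(H-1/2)^2$ near $1/2$. For $H$ close to one, $Y$ is determined by $|Y|$ alone. Recovery is exact, and holds for the signs of all excursions simultaneously.
\item {\bf An explicit criterion for a hidden factor} in any dimension (Theorem~\ref{T:hidden}). It gives $\rho_c(H)>0.996$ for all $H<1/2$. It also covers the rough and smooth pair of assets simulated by \citet{AMP}.
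\item {\bf A characterization of attainability of the frontier} (Theorem~\ref{T:frontier}). Assume the positivity condition (P) of Section~\ref{S:frontier}, nonzero leverages, and at least one Hurst index different from $1/2$. Then price-based strategies reach the efficient frontier if and only if prices determine $Y$. Otherwise their minimal variance is larger by a constant factor greater than one.
\end{itemize}
Table~\ref{tab} summarizes the case of one asset.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
 & Prices determine $Y$ & Frontier reached from prices\\
\hline\hline
$H=1/2$ & no & yes\\
$H<1/2$, $\rho=0$ & no & yes\\
$H<1/2$, $0<|\rho|<\rho_c(H)$ & no & no\\
$H<1/2$, $\rho_c(H)<|\rho|<1$ & yes & yes\\
\hline
\end{tabular}
\caption{One asset. The last column assumes (P).}\label{tab}
\end{table}

Mean-variance problems under partial information are usually studied for an unobserved drift, see \citet{Pha}. Here the drift and the covariance of returns are both observed. The non-uniqueness results of \citet{Hub} and \citet{Neu} for rough Heston concern a different question, namely whether the noise determines the volatility. The closest reconstruction result that we know is that of \citet{GS}, who find a phase transition for the lattice Gaussian free field observed modulo a constant. Like them, we compare two conditionally independent copies. For a free field on a graph, the signs given the modulus form a ferromagnetic Ising model \citep{LW}. We have no such structure in the presence of leverage.

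Our lower bound hides a change of sign at a random time. The idea of hiding a singular perturbation in this way is due to \citet{DM}, and we use a truncated second moment as in multiplicative chaos \citep{Ber}. The relevant quantity is the mutual information across a gap, which \citet{NS} studied for fractional Brownian motion. Our upper bound uses the unique continuation property of fractional derivatives, see for instance \citet{GSU}. We prove the versions that we need.

\medskip
\noindent{\bf Outline of the paper.} Section~\ref{S:model} sets up the model and describes the information in prices. Section~\ref{S:frontier} reduces attainability of the frontier to recovery of the factor. Section~\ref{S:hidden} gives the criterion for a hidden factor, and Section~\ref{S:phase} proves the phase transition. Section~\ref{S:two} treats a two-asset example. The verification result and the technical lemmas are proved in the Appendices.

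\medskip
\noindent{\bf Notations.} The letter $c$ denotes positive constants that may change from line to line, and $f\lesssim g$ means $f\le cg$. We write $I(\cdot\,;\cdot)$ for mutual information. For a nondegenerate Gaussian vector $(x,x')$,
\[
e^{2I(x;x')}=\frac{\det\Cov(x)\,\det\Cov(x')}{\det\Cov((x,x'))}.
\]
Kernels are extended by zero to negative arguments.

\section{Formulation of the problem}\label{S:model}

Let $B,B^\perp$ be independent $d$-dimensional Brownian motions with augmented filtration $\F$. Let $\beta$ be an invertible $d\times d$ matrix with rows of norm one, and set
\[
\tilde B=\beta B,\qquad W^i=\rho_i\tilde B^i+\bar\rho_iB^{\perp,i},\qquad \bar\rho_i=\sqrt{1-\rho_i^2},\qquad |\rho_i|<1 .
\]
With $C=\diag(\rho_i)\beta$, the covariance matrix of $W_1$ is $U=CC^\top+\diag(\bar\rho_i^2)$. The interest rate is zero and
\begin{equation}\label{model}
dS^i_t=S^i_t\big(\theta_i(Y^i_t)^2dt+Y^i_t\,d\tilde B^i_t\big),\qquad
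Y^i_t=y_0^i+\int_0^tK_i(t-s)\,dW^i_s .
\end{equation}
Here $\theta_i,y^i_0>0$, $K_i(t)=t^{\gamma_i-1}/\Gamma(\gamma_i)$, $\gamma_i=H_i+1/2$ and $H_i\in(0,1)$. We put $K=\diag(K_i)$, and $Y_t=y_0$ for $t<0$. This is the model of \citet[Section 6]{AMP} in dimension $d$. Their vol-of-vols $\eta_i$ are removed by dividing $Y^i$ and the return of $S^i$ by $\eta_i$. We assume that the graph with edges $\{i,j\}$ such that $(\beta\beta^\top)_{ij}\ne0$ is connected. Otherwise the market splits into independent markets of this type.

\medskip
\noindent{\bf Mean-variance optimization problems.} Fix $T>0$. Set $\sigma=\diag(Y)\beta$, $\Theta=\beta^{-1}\diag(\theta_i)$ and $\lambda=\Theta Y$. If $\pi$ is the vector of amounts invested and $\alpha=\sigma^\top\pi$, the wealth satisfies
\[
dX_t=\alpha_t^\top(\lambda_tdt+dB_t),\qquad X_0=x_0 .
\]
The set $\mathcal A$ of admissible strategies consists of the $\F$-progressive $\pi$ with $\int_0^T|\alpha_t|^2dt<\infty$ a.s. and $\E[\sup_{t\le T}X_t^2]<\infty$. Let $\F^S$ be the augmented filtration of $S$, and $\mathcal A^S$ the set of $\F^S$-progressive elements of $\mathcal A$. We compare
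\[
V(m)=\inf_{\mathcal A}\{\Var X_T:\E X_T=m\}\quad\text{and}\quad V^S(m)=\inf_{\mathcal A^S}\{\Var X_T:\E X_T=m\}.
\]
We say that the frontier is reached from prices if $V^S=V$.

\begin{definition}
The factor is \emph{observable} if $Y$ is $\F^S$-adapted, and \emph{hidden} otherwise.

Two continuous paths $(y,b),(y',b')$ in $\R^d\times\R^d$ are \emph{twins} if $y$ and $y'$ vanish at the same times and, on each interval where $y\neq0$, there is a sign $\varsigma\in\{-1,1\}$ such that $y'=\varsigma y$ and $b'-\varsigma b$ is constant.
\end{definition}

If the factor is observable then $\F^S=\F$, because $Y$ determines $W$ and $(Y,S)$ determines $B$. We shall use twice that a smooth function vanishing near $0$ can be added to $Y$, without changing $B$, by a Cameron--Martin shift of $B^\perp$.

\begin{lemma}\label{L:twins}
For any $T>0$, the following are equivalent:
\begin{enumerate}
\item[(a)] the factor is hidden;
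\item[(b)] two copies of the model on $[0,T]$ that are conditionally independent given $S|_{[0,T]}$ satisfy $\P(Y\ne Y')>0$;
\item[(c)] there are random twins $(Y,B),(Y',B')$ on $[0,T]$ with $\P(Y\ne Y')>0$, whose laws are both absolutely continuous with respect to that of the model.
\end{enumerate}
The copies in (b) are twins a.s. These properties do not depend on $y_0$ or $\theta$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\mathcal O$ be the countable family
\[
Y_sY_s^\top,\qquad Y_s(B_t-B_s)^\top 1_{\{Y\ne0\text{ on }[s,t]\}},\qquad s<t\text{ rational in }[0,T].
\]
Two paths are twins exactly when they give the same value of $\mathcal O$. We claim that $\mathcal O$ and $S|_{[0,T]}$ generate the same $\sigma$-field up to null sets.

The brackets of $\log S$ give $Y^iY^j$ when $i=j$ or $\{i,j\}$ is an edge. The graph is connected and $Y^j_t\ne0$ a.s. for each $t$, so they give $YY^\top$. By \eqref{model}, $S$ therefore carries the same information as $(YY^\top,\int Y\,dB^\top)$. If $Y\neq0$ on $[s,u]$, the path of $YY^\top$ determines $Y_sY_u^\top$ by continuity, and $Y_s\,dB_u^\top=|Y_u|^{-2}Y_sY_u^\top\,Y_u\,dB_u^\top$. So $S$ determines $\mathcal O$. Conversely, $\int Y\,dB^\top$ is the limit in probability of $\sum_k1_{\{|Y_{t_k}|>\eps\}}Y_{t_k}(B_{t_{k+1}}-B_{t_k})^\top$ as first the mesh and then $\eps$ tend to zero. For small mesh these sums involve only intervals without zeros. This proves the claim.

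Hence the copies in (b) are twins, and (b) implies (c). If (b) fails, then $Y|_{[0,T]}=f(\mathcal O)$ a.s. for a measurable $f$. This identity persists under absolutely continuous laws, so (c) fails.

\emph{Step 2.} Property (c) does not involve $\theta$. Suppose it holds for $y_0$, and let $\hat y_0\in(0,\infty)^d$. For small $\eps$, the event
\[
\{Y\ne Y'\}\cap\{|Y^i-y_0^i|<y_0^i\wedge\hat y_0^i\text{ on }[0,\eps]\text{ for all }i\}
\]
has positive probability, and we condition on it. Let $\chi:[0,T]\to[0,1]$ be smooth, equal to $1$ near $0$ and supported in $[0,\eps]$. Add $(\hat y_0-y_0)\chi$ to both $Y$ and $Y'$. They remain equal and positive on $[0,\eps]$, so we still have twins. By the Cameron--Martin theorem, (c) holds for $\hat y_0$.

Self-similarity maps $(T,y_0)$ to $(1,(T^{-H_i}y_0^i)_i)$ and preserves twins. So (c) does not depend on $T$ either. Finally, (a) says that (b) holds for some $T$.
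\end{proof}

\section{A criterion for reaching the efficient frontier}\label{S:frontier}

On $L^2([t,T],\R^d)$ define $(\mathbf A_tf)(s)=\Theta\int_t^sK(s-u)f(u)du$ and
\begin{equation}\label{M}
\mathbf J_t=\id+2\mathbf A_tC,\qquad \mathbf M_t=\mathbf J_t\mathbf J_t^*+2\mathbf A_t\Delta\mathbf A_t^*,\qquad \Delta=U-2CC^\top .
\end{equation}
The operator $\mathbf J_t$ is invertible, since $\mathbf A_tC$ is a Volterra operator. In this section we assume:
\begin{itemize}
\item[(P)] $\mathbf M_0$ is positive definite.
\end{itemize}
This holds for every $T$ when $\Delta$ is nonnegative, which is the correlation assumption of \citet{AMP}. It holds for arbitrary correlations when $T$ is small. After a translation, $\mathbf M_t$ is the compression of $\mathbf M_0$ to $L^2[0,T-t]$. As $\mathbf M_0-\id$ is compact, (P) gives $\mathbf M_t\ge c\,\id$ for all $t$.

Let $g_t(s)=1_{\{s>t\}}\E[Y_s|\mathcal F_t]$ and
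\begin{equation}\label{Z}
Z_t=-2\int_t^TK(s-t)\Theta^\top(\mathbf M_t^{-1}\Theta g_t)(s)\,ds,\qquad h_t=\lambda_t+C^\top Z_t .
\end{equation}
The optimal control of \citet{AMP} has the form $-h_t(X_t-\xi^*)$ for a constant $\xi^*$. The following version of their verification result requires neither $\Delta\ge0$ nor a small risk premium. We need it because the transition occurs at large leverage.

\begin{lemma}\label{L:verif}
Assume (P). Then $h$ is continuous, and there is a continuous process $0<\Gamma\le1$ with $\Gamma_0<1$ such that, for $x_0=1$ and every $\pi\in\mathcal A$,
\begin{equation}\label{square}
\E[X_T^2]=\Gamma_0+\E\int_0^T\Gamma_t|\alpha_t+h_tX_t|^2dt .
\end{equation}
The infimum of $\E[X_T^2]$ over $\mathcal A$ equals $\Gamma_0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{A:verif}.
\end{proof}

We also need two facts about fractional kernels. The first is a prediction formula, compare \citet{NP}. The second is a form of unique continuation.

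\begin{lemma}\label{L:frac}
(i) For $0\le t<s$, almost surely,
\[
\E[Y^i_s|\mathcal F_t]=Y^i_t+\frac{\sin\pi\gamma_i}{\pi}\int_{-\infty}^t\Big(\frac{s-t}{t-u}\Big)^{\gamma_i}\frac{Y^i_u-Y^i_t}{s-u}\,du .
\]
(ii) Let $t_1<t$ and $\int_{-\infty}^{t_1}|f(u)|(t-u)^{-1-\gamma}du<\infty$. If $\int_{-\infty}^{t_1}f(u)(t-u)^{-1-\gamma-n}du=0$ for all integers $n\ge0$, then $f=0$ a.e. on $(-\infty,t_1)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{A:frac}.
\end{proof}

\begin{theorem}\label{T:frontier}
Assume (P), that $\rho_i\ne0$ for all $i$, and that $H_i\ne1/2$ for some $i$. If the factor is observable, then $V^S=V$. If it is hidden, then the ratio $V^S(m)/V(m)$, $m\ne x_0$, is a constant strictly larger than one.
\end{theorem}

\begin{proof}
The first statement follows from $\F^S=\F$. For the second, let $\Gamma^S$ be the infimum of $\E[X_T^2]$ over $\mathcal A^S$ when $x_0=1$. Terminal gains $G$ form a linear space, and $\min_{a\in\R}\E(1+aG)^2=\Var G/\E G^2$. The strategy $\pi=(1,0,\dots,0)^\top$ has a positive expected gain, so $\Gamma^S<1$. It follows that
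\[
V(m)=\frac{\Gamma_0}{1-\Gamma_0}(m-x_0)^2,\qquad V^S(m)=\frac{\Gamma^S}{1-\Gamma^S}(m-x_0)^2 .
\]
Suppose that the factor is hidden and $\Gamma^S=\Gamma_0$. We derive a contradiction.

\emph{Step 1. The process $\sigma h$ is a function of prices.} Let $X^*=\mathcal E(-\int h^\top(\lambda\,dt+dB))$. By \eqref{square}, there are strategies in $\mathcal A^S$ for which $e^n=\alpha^n+hX^n$ tends to zero in $L^2[0,T]$ in probability. It\^o's formula gives
\[
d(X^n/X^*)=(e^n/X^*)^\top\big((\lambda+h)dt+dB\big),
\]
so $X^n_t\to X^*_t$ in probability. Thus $X^*$ is $\F^S$-adapted. So is the continuous process $\sigma h=-\frac d{dt}\langle\log S,\log X^*\rangle$.

\emph{Step 2. Comparison of twins.} Take the copies of Lemma~\ref{L:twins}(b). With positive probability, $\bar Y=Y+Y'$ vanishes on an interval $[t_1,t_2]\subset(0,T)$. By Step 1, $\sigma h=\sigma'h'$. At rational $t\in(t_1,t_2)$ the matrix $\sigma_t=-\sigma'_t$ is invertible, so $h_t+h'_t=0$. Since $\lambda_t+\lambda'_t=0$ and $C$ is invertible, $Z_t+Z'_t=0$.

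Put $\ell=T-t$ and $s=t+\ell x$ with $x\in[0,1]$. This change of variable turns $\mathbf M_t$ into the operator $\mathbf M(\ell)$ on $L^2[0,1]$ built as in \eqref{M} from the kernels $\ell^{\gamma_i}K_i$. For $0<\ell<T-t_1$ define
\begin{align*}
f^i_\ell(x)&=\frac{\sin\pi\gamma_i}\pi(\ell x)^{\gamma_i}\int_{-\infty}^{t_1}\frac{\bar Y^i_u\,du}{(T-u-\ell)^{\gamma_i}\,(T-u-\ell(1-x))},\\
z(\ell)&=\int_0^1K(x)\Theta^\top\big(\mathbf M(\ell)^{-1}\Theta f_\ell\big)(x)\,dx .
\end{align*}
By Lemma~\ref{L:frac}(i) and \eqref{Z}, $Z_t+Z'_t=-2\diag(\ell^{\gamma_i})z(\ell)$ at rational $t\in(t_1,t_2)$. The function $z$ is real analytic, so it vanishes on all of $(0,T-t_1)$.

\emph{Step 3. Expansion at the horizon.} For small $\ell$,
\[
f^i_\ell(x)=\sum_{n\ge0}c_{i,n}\,\ell^{\gamma_i+n}x^{\gamma_i}P_{\gamma_i,n}(x),\qquad
c_{i,n}=\frac{\sin\pi\gamma_i}\pi\int_{-\infty}^{t_1}\frac{\bar Y^i_u\,du}{(T-u)^{1+\gamma_i+n}} .
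\]
Here $P_{\gamma,n}(x)>0$ is the coefficient of $w^n$ in $(1-w)^{-\gamma}(1-(1-x)w)^{-1}$. We have $\bar Y=2y_0$ on $(-\infty,0)$ and some $\gamma_i\ne1$. By Lemma~\ref{L:frac}(ii), some $c_{i,n}$ is nonzero.

Let $\gamma+n$ be the smallest exponent with a nonzero coefficient. Its value determines both $\gamma$ and $n$, because all $\gamma_i$ lie in $(1/2,3/2)$. Hence $\ell^{-\gamma-n}f_\ell\to x^\gamma P_{\gamma,n}(x)\,v$ in $L^2[0,1]$ as $\ell\to0$, for a vector $v\ne0$. Since $\mathbf M(\ell)\to\id$,
\[
\ell^{-\gamma-n}z_i(\ell)\longrightarrow(\Theta^\top\Theta v)_i\int_0^1K_i(x)x^\gamma P_{\gamma,n}(x)\,dx .
\]
The limit is nonzero for some $i$, which contradicts Step 2.
\end{proof}

\begin{remark}\label{R:nogap}
If all $\rho_i$ vanish, or all $H_i$ equal $1/2$, then $h_t$ is a deterministic matrix times $Y_t$. So $(\sigma^\top)^{-1}h$ is a function of $(t,YY^\top)$, and $X^*$ is $\F^S$-adapted. Step 2 of Appendix~\ref{A:verif} can then be carried out in $\F^S$. Under (P) this gives $V^S=V$, even when the factor is hidden.
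\end{remark}

\section{Hidden factors}\label{S:hidden}

Define
\begin{equation}\label{rate}
\mathcal I(H,\rho)=\frac12\Big(H+\frac12\Big)^2+\frac{\delta^2}2,\qquad\text{where}\quad \sinh\pi\delta=\frac{|\rho\cos\pi H|}{\sqrt{1-\rho^2}},
\end{equation}
and $\mathcal I=\sum_i\mathcal I(H_i,\rho_i)$. We shall construct distinct twins when $\mathcal I<1$, first in a discrete model.

\subsection{A discrete model}

Let $\mathsf L$ be the lag operator on sequences that vanish at indices $m\le0$. Write $(1-\mathsf L)^{-\nu}=\sum_{r\ge0}\psi^\nu_r\mathsf L^r$. Then
\begin{equation}\label{psi}
(r+1)\psi^\nu_{r+1}=(r+\nu)\psi_r^\nu,\qquad \psi_r^\nu=\frac{r^{\nu-1}}{\Gamma(\nu)}+O(r^{\nu-2}).
\end{equation}
For $1\le m\le n$ set $\xi_m=W_m-W_{m-1}$, $\zeta_m=B_m-B_{m-1}$, $y^i=(1-\mathsf L)^{-\gamma_i}\xi^i$ and $x_m=(y_m,\zeta_m)$. Applying \eqref{psi} with $\nu=\gamma_i$ and $\nu=\gamma_i-1$ gives
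\begin{equation}\label{incr}
\Var(y^i_m-y^i_{m'})\lesssim|m-m'|^{2H_i}.
\end{equation}
Interpolate $n^{-H_i}y^i_m$ and $n^{-1/2}(\zeta_1+\dots+\zeta_m)$ linearly between the times $m/n$. The covariances converge by \eqref{psi}, and \eqref{incr} gives tightness. So these processes converge in law to $(Y-y_0,B)$ in $C[0,1]$.

The vector $x$ has density $p(x)\propto\exp(-\frac12x^\top Qx)$, where
\begin{equation}\label{Q}
x^\top Qx=|\zeta|^2+\sum_i\bar\rho_i^{-2}\big|(1-\mathsf L)^{\gamma_i}y^i-(C\zeta)^i\big|^2 .
\end{equation}
For $1\le j\le k<n$ put
\[
\ell=k+1-j,\qquad \Xi_{jk}=x_{\le j}^\top Qx_{>k},\qquad D_k=e^{\Xi_{kk}}/\E e^{\Xi_{kk}},
\]
where blocks of $x$ are completed by zeros. Under the probability $\nu_k=D_k\P$, the past $x_{\le k}$ and the future $x_{>k}$ are independent. The constants in the next two lemmas do not depend on $j,k,n$.

\begin{lemma}\label{L:info}
For every $\eps>0$ there is $c_\eps$ such that $I(x_{\le j};x_{>k})\le(\mathcal I+\eps)\log(n/\ell)+c_\eps$.
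\end{lemma}
\begin{proof}
See Appendix~\ref{A:info}.
\end{proof}

\begin{lemma}\label{L:trunc}
For every $\eps>0$ there is $c_\eps$ such that the event
\[
E_k=\{|\Xi_{jk}|\le\eps\log(n/\ell)+c_\eps\ \text{ for all }j\le k\}
\]
satisfies $\nu_k(E_k)\ge1/2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{A:trunc}.
\end{proof}

\subsection{The explicit criterion}

\begin{theorem}\label{T:hidden}
If $\sum_{i=1}^d\mathcal I(H_i,\rho_i)<1$, then the factor is hidden.
\end{theorem}

\begin{proof}
Fix $\eps$ with $\mathcal I+2\eps<1$. All sums over $j,k$ below are restricted to $[n/3,2n/3]$.

\emph{Step 1. A second moment bound.} For $j\le k$, number the blocks $[1,j]$, $(j,k]$, $(k,n]$ by $1,2,3$; the second may be empty. Let $Q_1,Q_{12},\dots$ be the corresponding principal submatrices. The form $x^\top Qx-2(\Xi_{jj}+\Xi_{kk}-\Xi_{jk})$ is block diagonal with blocks $Q_1,Q_2,Q_3$. Computing three Gaussian integrals, we get
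\[
\E\big[D_jD_ke^{-\Xi_{jk}}\big]=\Big(\frac{\det Q_{12}\det Q_{23}}{\det Q\,\det Q_2}\Big)^{1/2}=e^{I(x_{\le j};x_{>k})}.
\]
The second equality uses Jacobi's identity $\det Q_A=\det Q\cdot\det\Cov(x_{A^c})$. By Lemma~\ref{L:info} and the definition of $E_k$,
\[
\E[D_jD_k1_{E_k}]\lesssim(n/\ell)^{\mathcal I+2\eps}.
\]
Hence $\mathcal M=n^{-1}\sum_kD_k1_{E_k}$ satisfies $\E\mathcal M^2\lesssim1$. By Lemma~\ref{L:trunc}, $\E\mathcal M\ge1/8$ for large $n$.

\emph{Step 2. A change of sign that preserves the law.} Let $F_k$ multiply $x_{>k}$ by $-1$. The measure $\mu(dx,k)=n^{-1}D_k(x)1_{E_k}(x)p(x)dx$ is invariant under $(x,k)\mapsto(F_kx,k)$, because $pD_k$ and $|\Xi_{jk}|$ are invariant under $F_k$. Set
\[
q(x,k)=\frac{n^{-1}D_k(x)1_{E_k}(x)}{\mathcal M(x)+\mathcal M(F_kx)},
\]
with $0/0=0$. Then $\sum_kq(x,k)\le1$ and $p(x)q(x,k)=p(F_kx)q(F_kx,k)$.

Given $x$, let $\tau_n=k$ with probability $q(x,k)$, and $\tau_n=n$ with the remaining probability. By reversibility, $x'=F_{\tau_n}x$ has the law of $x$. The Cauchy--Schwarz inequality and the invariance of $\mu$ give
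\[
\P(\tau_n<n)=\int\frac{\mu(dx,k)}{\mathcal M(x)+\mathcal M(F_kx)}\ge\frac{(\E\mathcal M)^2}{2\,\E\mathcal M^2}\ge c>0 .
\]

\emph{Step 3. The limit.} Along a subsequence, the rescaled paths built from $x$ and $x'$, together with $\tau_n/n$, converge in law to some $(G,B,G',B',\tau)$. Both $(G,B)$ and $(G',B')$ have the law of $(Y-y_0,B)$. We have $\tau\in[1/3,2/3]\cup\{1\}$ and $\P(\tau<1)>0$. The two pairs agree on $[0,\tau]$. If $\tau<1$, then $G'=-G$ and $B'+B$ is constant on $[\tau,1]$; in particular $G_\tau=0$.

Let $\chi$ be smooth, equal to $1$ near $0$ and supported in $[0,1/4]$. Then $(y_0\chi+G,B)$ and $(y_0\chi+G',B')$ are twins. They differ on $\{\tau<1\}$, since $G_1\neq0$ a.s. Their laws are equivalent to that of the model by the Cameron--Martin theorem. Lemma~\ref{L:twins} concludes the proof.
\end{proof}

\section{The phase transition}\label{S:phase}

In this section $d=1$, $\beta=1$ and $T=1$. We write $B=\rho W+\bar\rho W^\perp$, where $W^\perp$ is a Brownian motion independent of $W$. To prove observability we must exclude all patterns of signs on the excursions of $Y$, and there are uncountably many of them. We do so by locating one point near which two distinct twins must be atypical at many scales.

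\subsection{Multiscale estimates}

Let $r_k=32^{-k}$ and $\mathcal R=\{u:1/8\le|u|\le2\}$. For $x\in[0,1]$ define
\[
y_{x,k}(u)=r_k^{-H}Y_{x+r_ku},\qquad w_{x,k}(u)=r_k^{-1/2}\big(W^\perp_{x+r_ku}-W^\perp_x\big),\qquad u\le3,
\]
with $W^\perp=0$ at negative times. Primes refer to a second copy, which we extend beyond time $1$ with the correct law.

\begin{lemma}\label{L:bal}
Let $Y\ne Y'$ be continuous paths on $[0,1]$ with $|Y|=|Y'|$ and $Y_0=Y'_0\ne0$. There are a zero $x$ of $Y$ and an integer $k_0\geq 1$, with $[x-4r_{k_0},x+4r_{k_0}]\subset(0,1)$, such that the following holds. If $k_0\le k\le n$ and $x_n$ is a point of $r_n\mathbb Z$ nearest to $x$, then both sets
\[
\{u\in\mathcal R:\ y'_{x_n,k}(u)=\pm y_{x_n,k}(u)\}
\]
have measure at least $1/4$.
\end{lemma}

\begin{proof}
The set $A=\{Y\ne Y'\}$ and its complement both contain intervals. Slide a short interval from one to the other. For some $k_0$ we obtain a closed interval in $(0,1)$ of length $r_{k_0}$ in which $A$ has density exactly $1/2$. Among its $32$ equal parts, one has density at least $1/2$ and one at most $1/2$. Sliding again gives a subinterval of length $r_{k_0+1}$ with density $1/2$, and so on.

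Let $x$ be the common point of these intervals. Both $A$ and its complement accumulate at $x$, so $Y_x=0$. The interval of length $r_k$ lies in $[x_n-2r_k,x_n+2r_k]$, and removing $(x_n-r_k/8,x_n+r_k/8)$ costs measure at most $r_k/4$. Finally, increase $k_0$ if necessary.
\end{proof}

Fix $\bar H\in(0,1)$. Put $\eps_1=\frac1{10}\min(\bar H,1-\bar H)$, $\mathcal H=[\bar H-\eps_1,\bar H+\eps_1]$ and $p=2\bar H+3/2$. Let $\|\cdot\|$ be the supremum norm on $[-3,3]$, and $[\,\cdot\,]$ the H\"older seminorm of order $\bar H/2$ on that interval. Define
\[
\mathcal N_1(y)^2=[y]^2+\int_{-\infty}^0\frac{|y(u)-y(0)|^2}{(1+|u|)^{p}}du,\qquad
\mathcal N_2(y)=\sup_{|u|\le3}\big|y(u)-y(0)-u(y(1)-y(0))\big| .
\]
Call a scale $k$ \emph{$\eps$-flat at $x$} if $|y_{x,k}|\le\eps$ on a subset of $\mathcal R$ of measure at least $1/4$.

\begin{lemma}\label{L:scales}
There are constants $M_1,\eps>0$ depending only on $\bar H$, and an absolute constant $M_2$, with the following properties. Almost surely, for every $k_0\ge1$, all large $n$ and all $x\in r_n\mathbb Z\cap[3r_{k_0},1]$:
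\begin{enumerate}
\item[(i)] if $H\in\mathcal H$, then $\sum_{k=1}^n\big(\mathcal N_1(y_{x,k})^2+\|w_{x,k}\|^2\big)\le M_1n$;
\item[(ii)] if $H\in\mathcal H$, then at most $n/5$ scales $k\in[k_0,n]$ are $\eps$-flat at $x$;
\item[(iii)] if $H\in[3/4,1)$, then $\sum_{k=1}^n\mathcal N_2(y_{x,k})^2\le M_2n$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{A:scales}.
\end{proof}

\subsection{The critical leverage}

We can now prove the main result of the paper.

\begin{theorem}\label{T:phase}
Let $d=1$. For each $H\in(0,1)$ there is $\rho_c(H)\in[0,1]$, independent of $y_0$ and $\theta$, such that the factor is hidden for $|\rho|<\rho_c(H)$ and observable for $\rho_c(H)<|\rho|<1$. Moreover:
\begin{enumerate}
\item[(i)] If $(H+1/2)^2<2$ and $s_H=\sinh\big(\pi\sqrt{2-(H+1/2)^2}\big)$, then
\[
\rho_c(H)\ge\rho_*(H):=\frac{s_H}{\sqrt{s_H^2+\cos^2\pi H}} .
\]
In particular $\rho_c(1/2)=1$, and $\rho_c(H)>\tanh\pi>0.996$ for all $H<1/2$.
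\item[(ii)] If $H\ne1/2$, then $\rho_c(H)<1$. As $H\to1/2$, the ratio $(1-\rho_c(H))/(H-1/2)^2$ stays between two positive constants.
\item[(iii)] There is $H_0<1$ such that, for $H\in(H_0,1)$, the processes $Y$ and $|Y|$ generate the same augmented filtration. In particular $\rho_c(H)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1. Monotonicity and proof of (i).} The price carries the same information as $(|Y|,\hat B)$, where
\[
\hat B=\int{\rm sgn}(Y)\,dB=\rho\int{\rm sgn}(Y)\,dW+\bar\rho\,\hat W
\]
and $\hat W$ is a Brownian motion independent of $W$. Let $|\rho'|\le|\rho|$ with $\rho\ne0$, and let $W''$ be a further independent Brownian motion. Replacing $\hat B$ by $(\rho'/\rho)\hat B+(1-\rho'^2/\rho^2)^{1/2}W''$ produces the observation with leverage $\rho'$. So observability at $\rho'$ implies observability at $\rho$. Together with Lemma~\ref{L:twins}, this gives the existence of $\rho_c(H)$. Statement (i) is Theorem~\ref{T:hidden}, since $\mathcal I(H,\rho)<1$ when $|\rho|<\rho_*(H)$.

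\emph{Step 2. A local identity for twins.} For $\varphi\in C_c^\infty(0,1)$ let
\[
\mathcal D\varphi(u)=\frac1{\Gamma(2-\gamma)}\int_u^\infty(t-u)^{1-\gamma}\varphi''(t)\,dt .
\]
We have $\int_s^\infty K(u-s)\mathcal D\varphi(u)du=\varphi(s)$ and $\int_\R\mathcal D\varphi=0$. The stochastic Fubini theorem therefore gives
\[
-\int\varphi'(t)W_t\,dt=\int_\R Y_u\,\mathcal D\varphi(u)\,du .
\]
By continuity in $\varphi$, this holds a.s. for all $\varphi$ at once. To the right of the support of $\varphi$, $\mathcal D\varphi$ vanishes. To the left, two integrations by parts give
\[
\mathcal D\varphi(u)=\frac{\gamma(\gamma-1)}{\Gamma(2-\gamma)}\int\varphi(t)(t-u)^{-1-\gamma}dt .
\]

Take the copies of Lemma~\ref{L:twins}(b), and an open interval $J\subset(0,1)$ on which $Y'=\varsigma Y\ne0$. On $J$, the process $Y-\varsigma Y'$ vanishes and $B-\varsigma B'$ is constant. Hence, for $\varphi\in C_c^\infty(J)$,
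\begin{equation}\label{local}
\kappa\int_J\varphi(t)\int_{-\infty}^{\inf J}\frac{Y_u-\varsigma Y'_u}{(t-u)^{1+\gamma}}\,du\,dt=\int_J\varphi'(t)\big(W_t^\perp-\varsigma W_t'^{\perp}\big)dt,
\qquad\kappa=\frac\rho{\bar\rho}\,\frac{\gamma(\gamma-1)}{\Gamma(2-\gamma)} .
\end{equation}
Both sides scale in the same way. So \eqref{local} also holds for the rescaled paths $y_{x,k},y'_{x,k},w_{x,k},w'_{x,k}$.

\emph{Step 3. Proof of (ii).} We claim that $|\kappa|$ is bounded on the set of parameters $(H,\rho)$, $H\in\mathcal H$, for which the factor is hidden. Since $|\kappa|$ is comparable to $|\rho||H-1/2|/\bar\rho$, the claim gives $1-\rho_c(H)\ge c(H-1/2)^2$ on $\mathcal H$. As $\bar H$ is arbitrary, and (i) gives the reverse bound near $1/2$, this proves (ii).

Suppose that the factor is hidden along a sequence $(H_m,\rho_m)$ with $H_m\in\mathcal H$ and $|\kappa_m|\to\infty$. For each $m$, choose a realization of distinct twins that satisfies \eqref{local}, and for which Lemma~\ref{L:scales} holds for both copies. Take $x_n$ as in Lemma~\ref{L:bal}, with $n$ large. For each copy, at most $n/5$ scales have $\mathcal N_1(y)^2+\|w\|^2>5M_1$. At most $n/5$ scales are $\eps$-flat. So some $k\in[k_0,n]$ is of none of these three kinds.

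Denote the rescaled paths at this scale by $y_m,y'_m,w_m,w'_m$. They have the following properties.
\begin{itemize}
\item $\mathcal N_1(y_m)$, $\mathcal N_1(y_m')$, $\|w_m\|$ and $\|w_m'\|$ are at most $\sqrt{5M_1}$.
\item $y_m$ and $y'_m$ have a common zero in $[-1,1]$.
\item There are $u_m^\pm\in\mathcal R$ with $y'_m(u_m^\pm)=\pm y_m(u^\pm_m)$ and $|y_m(u_m^\pm)|>\eps$.
\end{itemize}
Along a subsequence, $H_m\to H$, $u_m^\pm\to u^\pm$, and $y_m,y'_m$ converge to some $y,y'$, uniformly on $[-3,3]$ and weakly in $L^2((-\infty,3),(1+|u|)^{-p}du)$. By equicontinuity there are fixed open intervals $J^\pm\ni u^\pm$ in $(-3,3)$ on which $|y_m|\ge\eps/2$ and $y'_m=\pm y_m$, for all large $m$. These two intervals are disjoint.

Divide \eqref{local} by $\kappa_m$ and let $m\to\infty$. The right side tends to zero. On the left, the functions of $u$ that are integrated against $y_m\mp y_m'$ converge strongly in $L^2((1+|u|)^pdu)$, because $p<2H+2$ on $\mathcal H$. Therefore, with $\gamma=H+1/2$,
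\[
\int_{-\infty}^{\inf J^\pm}\frac{y(u)\mp y'(u)}{(t-u)^{1+\gamma}}\,du=0,\qquad t\in J^\pm .
\]
Differentiate in $t$ and apply Lemma~\ref{L:frac}(ii). We get $y'=\pm y$ a.e. to the left of $J^\pm$. On the leftmost of the two intervals we then have both $y'=y$ and $y'=-y$. This contradicts $|y|\ge\eps/2$ and proves the claim.

\emph{Step 4. Proof of (iii).} Take $\rho=0$. Then $\hat B$ is independent of $Y$, so it is enough to prove observability. Let $H\ge3/4$, and work on the event that the copies of Lemma~\ref{L:twins}(b) differ.

For $k_0\le k\le n$, write $y,y'$ for $y_{x_n,k},y'_{x_n,k}$. By Lemma~\ref{L:bal}, each of $y\pm y'$ vanishes at two points of $\mathcal R$ at distance at least $1/4$. Each is also within $\mathcal N_2(y)+\mathcal N_2(y')$ of an affine function. Hence $\|y\|\le c(\mathcal N_2(y)+\mathcal N_2(y'))$ with an absolute constant. Put $s_k=y_{x,k}(-1)-y_{x,k}(-2)$. By Lemma~\ref{L:scales}(iii), there is an absolute constant $M$ such that, for all large $n$, some $x\in r_n\mathbb Z\cap[3r_{k_0},1]$ satisfies
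\begin{equation}\label{slow}
\sum_{k=k_0}^ns_k^2\le Mn\qquad\text{and}\qquad|Y_x|\le r_n^H\sqrt{Mn}.
\end{equation}

We bound the probability of \eqref{slow} for fixed $k_0$ and $x$. Let $m\ge4$ be an integer and assume $1-H<1/m$. The variable $s_k$ is $\mathcal F_{x-r_k}$-measurable. For $k\ge k_0+m$, its conditional variance given $\mathcal F_{x-r_{k-m}}$ is at least
\[
\int_2^{32^m}\big(K(s-1)-K(s-2)\big)^2ds\ge c\int_2^{32^m}s^{2H-3}ds\ge cm,
\]
with absolute constants. So the conditional probability that $s_k^2\le4M$ is at most $c/\sqrt m$.

Split $[k_0+m,n]$ into residue classes modulo $m$. For large $n$, each has at least $n/(2m)$ elements. Under \eqref{slow}, the average of $s_k^2$ over some class is at most $2M$. Then $s_k^2\le4M$ for at least half of that class. For a class of size $q$ this has probability at most $2^q(c/\sqrt m)^{q/2}$. Fix $m$, an absolute constant, so large that this is at most $32^{-2q}$. The first condition in \eqref{slow} then has probability at most $m\,32^{-n/m}$.

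Let $f$ be smooth, zero near $0$ and equal to $1$ on $[r_{k_0},1]$. It is a Cameron--Martin function, so $Y=\hat Y+Nf$ with $N$ a nondegenerate Gaussian variable independent of $\hat Y$. The $s_k$, $k\ge k_0$, are functions of $\hat Y$. Given $\hat Y$, the second condition in \eqref{slow} has probability $O(\sqrt n\,32^{-nH})$. Summing over $x$, we obtain the bound $O(\sqrt n\,32^{n(1-H-1/m)})$, which tends to zero. So the copies agree a.s., and (iii) holds with $H_0=1-1/m$.
\end{proof}

\begin{remark}
For $d\ge2$, prices determine $YY^\top$. So the factor is observable as soon as $|\rho_i|>\rho_c(H_i)$ for one asset. It is also observable if $\sum_iH_i>1$. Indeed, $Y^i$ is H\"older continuous of every order below $H_i$, and $Y_t$ has a density that is bounded for $t$ away from $0$. The usual covering argument then shows that the vector $Y$ never vanishes, so twins coincide.
\end{remark}

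\section{Application: rough Stein--Stein for two assets}\label{S:two}

\citet{AMP} simulate optimal portfolios for a rough and a smooth asset, with $H_1=0.08$, $H_2=0.4$ and both leverages equal to $-0.7$. Formula \eqref{rate} gives
\[
\mathcal I(0.08,-0.7)\approx0.204,\qquad \mathcal I(0.4,-0.7)\approx0.410 .
\]
The sum is below one. For every nonzero correlation in $(-1,1)$ between the two stocks, the factor is therefore hidden. Whenever (P) holds, Theorem~\ref{T:frontier} gives $V^S(m)>V(m)$ for $m\neq x_0$.

The same strict inequality holds for uncorrelated stocks, that is, when $\beta$ is the identity. In that case $\Delta=0.02\,\id$, so (P) holds for all $T$. Lemma~\ref{L:verif} and Step 1 of the proof of Theorem~\ref{T:frontier} do not use connectedness. The process $Y^1h^1$ is that of the one-asset problem, and $(S^1,Y^1h^1)$ is independent of $S^2$. If it were a function of both prices, it would be a function of $S^1$. Steps 2 and 3 exclude this, because the first factor is hidden.

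For these parameters, then, the optimal portfolio requires information beyond the stock prices, even when they are observed continuously and all parameters are known.

Two questions remain open.
\begin{itemize}
\item Is $\rho_c=\rho_*$? For example, $\rho_*(0.1)\approx0.9994$. Our lower bound uses a single change of sign, and we have not excluded that more complicated patterns survive at higher leverage. Our upper bound comes from compactness and is not explicit.
\item How large is $V^S/V$ in the hidden phase, and what is the best price-based strategy? We have only shown that the ratio exceeds one.
\end{itemize}

\appendix

\section{Proof of the verification result}\label{A:verif}

\emph{Step 1. The Riccati BSDE.} This step rewrites the solution of \citet{AMP} in a form that needs only (P). Let $d\tilde W=dW+2C\lambda\,dt$. Regard $k_t=\mathbf J_0^{-1}\Theta K(\cdot-t)$ as a linear map from $\R^d$ to $L^2([0,T],\R^d)$; it is continuous in $t$. Define
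\[
\mu_t=\mathbf J_0^{-1}\Theta y_0+\int_0^tk_u\,d\tilde W_u,\qquad
\mathbf R_t=\Big(\id+2\int_t^Tk_u\Delta k_u^*\,du\Big)^{-1}.
\]
By \eqref{model}, $\mathbf J_0\mu_t=\mathbf J_0(\lambda1_{[0,t]})+\Theta g_t$. So $\mu_t=\lambda1_{[0,t]}+\mathbf J_t^{-1}\Theta g_t$. By \eqref{M}, $\mathbf R_t$ is well defined and positive: it is the identity on $L^2[0,t]$ and equals $\mathbf J_t^*\mathbf M_t^{-1}\mathbf J_t$ on $L^2[t,T]$. Consequently
\[
Z_t=-2k_t^*\mathbf R_t\mu_t,\qquad
\langle\mu_t,\mathbf R_t\mu_t\rangle=\int_0^t|\lambda_u|^2du+\langle\Theta g_t,\mathbf M_t^{-1}\Theta g_t\rangle .
\]
In particular $Z$ is continuous. Set
\[
\log\Gamma_t=-\int_t^T\tr(Uk_u^*\mathbf R_uk_u)\,du-\langle\Theta g_t,\mathbf M_t^{-1}\Theta g_t\rangle .
\]
Then $0<\Gamma\le1$, $\Gamma_0<1$ and $\Gamma_T=1$. We have $\dot{\mathbf R}_t=2\mathbf R_tk_t\Delta k_t^*\mathbf R_t$. It\^o's formula for $\langle\mu_t,\mathbf R_t\mu_t\rangle$ gives
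\[
d\log\Gamma=\big(|\lambda|^2-\tfrac12Z^\top\Delta Z\big)dt+Z^\top d\tilde W=\big(|h|^2-\tfrac12Z^\top UZ\big)dt+Z^\top dW .
\]
Thus $d\Gamma=\Gamma(|h|^2dt+Z^\top dW)$. It follows that $\Gamma X^2-\int\Gamma|\alpha+hX|^2dt$ is a local martingale. Localization, with dominated and monotone convergence, yields \eqref{square}.

\emph{Step 2. The infimum.} Let $X^*=\mathcal E(-\int h^\top(\lambda\,dt+dB))$. Then $\Gamma(X^*)^2$ is a nonnegative local martingale, so $\E(X_T^*)^2\le\Gamma_0$. It suffices to show that $X_T^*-1$ belongs to the $L^2$-closure of the admissible terminal gains.

The process $(h,\lambda)$ is Gaussian with bounded means and variances. By Jensen's inequality, for any given $c$,
\[
\E\exp\Big(c\int_s^t(|h_u|^2+|\lambda_u|^2)du\Big)<\infty
\]
when $t-s$ is small enough. The Cauchy--Schwarz and Doob inequalities then give a partition $(t_j)$ of $[0,T]$ such that $\sup_{t\in[t_j,t_{j+1}]}X_t^*/X^*_{t_j}\in L^2$ for each $j$. So $1_A(X^*_{t_{j+1}}/X^*_{t_j}-1)$ is an admissible gain for every $A\in\mathcal F_{t_j}$.

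Let $\Phi\in L^2$ be orthogonal to all admissible gains, and $\Phi_j=\E[\Phi|\mathcal F_{t_j}]$. Then
\[
\E\big[\Phi_{j+1}X^*_{t_{j+1}}/X^*_{t_j}\,\big|\,\mathcal F_{t_j}\big]=\Phi_j .
\]
Since $\Phi X^*_T$ is integrable, backward induction gives $\E[\Phi X_T^*|\mathcal F_{t_j}]=\Phi_jX^*_{t_j}$. Hence $\E[\Phi(X_T^*-1)]=0$, as required. \qed

\section{Proofs of some technical lemmas}

\subsection{Proof of Lemma~\ref{L:frac}}\label{A:frac}

(i) Drop the index $i$. For $v<t<s$,
\[
K(s-v)-K(t-v)=\frac{\sin\pi\gamma}\pi\int_{-\infty}^t\Big(\frac{s-t}{t-u}\Big)^\gamma\frac{K(u-v)-K(t-v)}{s-u}\,du .
\]
For $0<\gamma<1$ this follows from the beta integrals
\[
\int_{-\infty}^t\Big(\frac{s-t}{t-u}\Big)^\gamma\frac{du}{s-u}=\frac\pi{\sin\pi\gamma},\qquad
\int_v^t\Big(\frac{s-t}{t-u}\Big)^\gamma\frac{(u-v)^{\gamma-1}}{s-u}du=\frac{\pi(s-v)^{\gamma-1}}{\sin\pi\gamma}.
\]
Both sides are analytic for $0<{\rm Re}\,\gamma<2$, so the identity extends to that range. The norm of $K(u-\cdot)-K(t-\cdot)$ in $L^2(0,t)$ is $O(1\wedge(t-u)^H)$. The integral therefore converges in $L^2(0,t)$, and we may integrate the identity against $dW_v$.

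(ii) The image of $f(u)(t-u)^{-1-\gamma}du$ under $u\mapsto1/(t-u)$ is a finite signed measure on a bounded interval. All its moments vanish, so it is zero. \qed

\subsection{Proof of Lemma~\ref{L:info}}\label{A:info}

The diagonal blocks of $Q$ are bounded, and $\Cov(x_k|x_{<k})$ is a fixed matrix. So $I(x_k;x_{>k}|x_{<k})$ is bounded. By the chain rule we may assume $\ell\ge2$.

\emph{Step 1. The influence of the past.} Put $v_u=\xi_{k+1-u}$ for $1\le u\le k$. Consider one coordinate, drop its index, and let $a=1/2-H$. Since $(1-\mathsf L)y=(1-\mathsf L)^a\xi$, we have for $s\ge1$
\begin{equation}\label{whiten}
\sum_{r=1}^s\psi^a_{s-r}(y_{k+r}-y_{k+r-1})=\xi_{k+s}+\sum_u\Lambda(s,u)v_u,\qquad
\Lambda(s,u)=\sum_{m=0}^{s-1}\psi^a_m\psi^{-a}_{N-m},
\end{equation}
where $N=s+u-1$. If $a=0$, then $\Lambda=0$. Otherwise let $T_m=m\psi^a_m(N+1-m)\psi^{-a}_{N+1-m}$. By \eqref{psi}, $T_{m+1}-T_m=aN\psi^a_m\psi^{-a}_{N-m}$. Hence
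\[
\Lambda(s,u)=\frac{s\psi^a_s\;u\psi_u^{-a}}{a(s+u-1)}=\bar\Lambda(s,u)\big(1+O(s^{-1}+u^{-1})\big),\qquad
\bar\Lambda(s,u)=-\frac{\sin\pi a}\pi\,\frac{(s/u)^a}{s+u}.
\]
Identify sequences with step functions on $[1,\infty)$. Since $|a|<1/2$, we have $\int_0^\infty\bar\Lambda^2ds\lesssim1/u$ and $\int_0^\infty\bar\Lambda^2du\lesssim1/s$. So $\Lambda-\bar\Lambda$ is Hilbert--Schmidt on $L^2[1,\infty)$.

The unitary map $f\mapsto e^{t/2}f(e^t)$ turns $\bar\Lambda$, acting on $L^2(0,\infty)$, into convolution with $-\frac{\sin\pi a}{\pi}\,e^{at}/(2\cosh(t/2))$. The Fourier transform of this function has squared modulus
\begin{equation}\label{symbol}
\Big|\frac{\sin\pi a}{\cos\pi(a+i\omega)}\Big|^2=\frac{\sin^2\pi a}{\cosh^2\pi\omega-\sin^2\pi a}.
\end{equation}
In particular $\bar\Lambda$ and $\Lambda$ are bounded operators.

\emph{Step 2. Splitting the information.} Let $v^+=(v_u)_{u\ge\ell}$, $v^-=(v_u)_{u<\ell}$ and
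\[
O^i_s=\bar\rho_i^{-1}(\Lambda_iv^i)_s+B^{\perp,i}_{k+s}-B^{\perp,i}_{k+s-1},\qquad1\le s\le n-k .
\]
By \eqref{whiten}, $x_{>k}$ is a function of $(y_k,O,\zeta_{>k})$. The vector $\zeta_{>k}$ is independent of $(x_{\le k},O)$, and $(y_k,O)$ depends on $x_{\le j}$ only through $v^+$. Therefore
\[
I(x_{\le j};x_{>k})\le I(v^+;O)+I(v^+;y_k|O).
\]

Given $v^+$, conditioning on $O$ adds a bounded matrix to the precision matrix of $v^-$. Since $U$ is positive definite, \eqref{psi} gives $\Cov(y_k|O,v^+)\ge c\diag(\ell^{2H_i})$. Also $\det\Cov(y_k|O)\le\prod_i\Var y^i_k\lesssim\prod_in^{2H_i}$. Hence, with $L=\log(n/\ell)$,
\begin{equation}\label{level}
I(v^+;y_k|O)\le L\sum_iH_i+c .
\end{equation}

Next we use the independence of $v^+$ and $v^-$, Fischer's determinant inequality and $U_{ii}=1$. They give
\begin{equation}\label{fischer}
I(v^+;O)\le I(v^+;O|v^-)=\tfrac12\log\det\Cov(O|v^-)\le\tfrac12\sum_i\log\det\big(\id+\bar\rho_i^{-2}P\Lambda_i^*\Lambda_iP\big),
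\end{equation}
where $P$ is the restriction to $u\in[\ell,n]$.

\emph{Step 3. The determinant.} Drop the index again. The Hilbert--Schmidt norm of $\bar\Lambda P$ is $O(\sqrt L)$. On nonnegative operators, $\log\det(\id+\cdot)$ is increasing and $1$-Lipschitz for the trace norm. By Step 1, each log-determinant on the right of \eqref{fischer} is therefore at most
\[
\log\det\big(\id+\bar\rho^{-2}P\bar\Lambda^*\bar\Lambda P\big)+O(1+\sqrt L).
\]

We use the continuous Szeg\H o limit theorem \citep{KMS}. Let $\mathbf S$ be convolution with an integrable kernel whose Fourier transform $\hat S$ is nonnegative and integrable, and let $P_L$ be the restriction to an interval of length $L$. Then, as $L\to\infty$,
\[
L^{-1}\log\det(\id+P_L\mathbf SP_L)\longrightarrow\frac1{2\pi}\int_\R\log(1+\hat S(\omega))\,d\omega .
\]
In our case $\sin\pi a=\cos\pi H$, so \eqref{symbol} and \eqref{rate} give
\[
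1+\hat S(\omega)=\frac{\cosh^2\pi\omega+\sinh^2\pi\delta}{\cosh^2\pi\omega-\sin^2\pi a}.
\]
For real $z$,
\[
\frac d{dz}\int_\R\log\Big(1+\frac{\sinh^2\pi z}{\cosh^2\pi\omega}\Big)d\omega=\int_\R\frac{2\pi\sinh2\pi z\;d\omega}{\cosh2\pi\omega+\cosh2\pi z}=4\pi z .
\]
So the integral of the logarithm equals $2\pi z^2$, and this extends analytically to $|{\rm Im}\,z|<1/2$. Taking $z=\delta$ and $z=ia$ shows that the Szeg\H o limit is $\delta^2+a^2$. Since $H+(a^2+\delta^2)/2=\mathcal I(H,\rho)$, the lemma follows from \eqref{level} and \eqref{fischer}. \qed

\subsection{Proof of Lemma~\ref{L:trunc}}\label{A:trunc}

By \eqref{Q}, under $\nu_k$ the variables
\[
e^i_r=\bar\rho_i^{-1}\big((1-\mathsf L)^{\gamma_i}y^i_{>k}-(C\zeta)^i\big)_r,\qquad k<r\le n,
\]
are independent standard Gaussians, independent of $x_{\le k}$. Moreover,
\[
\Xi_{jk}=\sum_i\bar\rho_i^{-1}\sum_{m\le j}y^i_mf^i_m,\qquad f^i_m=\sum_{r>k}\psi^{-\gamma_i}_{r-m}e^i_r .
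\]
Fix a coordinate and drop its index. Let $u=k+1-m$ and $u'=k+1-m'$, with $u\le u'$. The covariance of $x_{\le k}$ under $\nu_k$ is its conditional covariance under $\P$ given $x_{>k}$. So \eqref{incr} and \eqref{psi} give
\[
\E_{\nu_k}y_m^2\le\Var_\P(y_m-y_{k+1})\lesssim u^{2H},\qquad|\E_{\nu_k}f_mf_{m'}|\lesssim u^{-\gamma}u'^{-1-\gamma}.
\]
By independence, $|\E_{\nu_k}[y_mf_my_{m'}f_{m'}]|\lesssim u^{-1/2}u'^{-3/2}$. The $L^2$ and $L^4$ norms of Gaussian quadratic forms are equivalent. Summing, we get under $\nu_k$
\[
\|\Xi_{jk}\|_4^2\lesssim1+\log(n/\ell),\qquad\|\Xi_{jk}-\Xi_{j-1,k}\|_4\lesssim1/\ell .
\]
For $r\ge0$ let $\Xi^*_r$ be the maximum of $|\Xi_{jk}|$ over $2^{-r-1}n<\ell\le2^{-r}n$. The two bounds give $\|\Xi_r^*\|_4\lesssim\sqrt{1+r}$. Therefore
\[
\nu_k(E_k^c)\lesssim\sum_{r\ge0}\frac{(1+r)^2}{(c_\eps+\eps r\log2)^4},
\]
which tends to zero as $c_\eps\to\infty$. \qed

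\subsection{Proof of Lemma~\ref{L:scales}}\label{A:scales}

(i) Let $\varpi(s)=\min(|s|,1/|s|)^{\eps_1}$. For $|u'|\le3$ we have $1/\varpi(s)\le|s|^{-\eps_1}+3+|s-u'|^{\eps_1}$. Rescaling by $|u-u'|$ gives, uniformly in $H\in\mathcal H$ and $u\in\R$,
\begin{equation}\label{weight}
\int_\R|K(u-s)-K(u'-s)|^2\frac{ds}{\varpi(s)}\lesssim|u-u'|^{2H-\eps_1}+|u-u'|^{2H+\eps_1}.
\end{equation}
The rescaled integrals are bounded because $\eps_1<\min(2H,2-2H)$. Note also that $2H-\eps_1>\bar H$ and $2H+\eps_1<p-1$.

Since $\varpi\le1$, \eqref{weight} bounds the variances of the increments of $y_{x,k}$. Kolmogorov's criterion gives $\E\,\mathcal N_1(y_{x,k})^2\lesssim1$. So $F=(\sum_{k\le n}\mathcal N_1(y_{x,k})^2)^{1/2}$ satisfies $\E F\lesssim\sqrt n$.

Now shift $W$ by $\int_0^\cdot f(t)dt$. By \eqref{weight} and the Cauchy--Schwarz inequality, $y_{x,k}$ changes by a function whose squared seminorm $\mathcal N_1^2$ is at most $c\int f(t)^2\varpi((t-x)/r_k)dt$. The sum $\sum_k\varpi(s/r_k)$ is bounded in $s$. Hence $F$ changes by at most $c\|f\|_{L^2}$.

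Gaussian concentration \citep{Led} gives $\P(F>\E F+t)\le e^{-t^2/(2c^2)}$. So $\P(F^2>M_1n/2)\le64^{-n}$ if $M_1$ is large. The same argument with $H=1/2$ applies to $\sum_k\|w_{x,k}\|^2$. There are at most $32^n+1$ points $x$, and the Borel--Cantelli lemma gives (i).

(ii) Fix $x\ge3r_{k_0}$ and a set $\mathcal K$ of scales in $[k_0,n]$. Choose $t_k\in x+r_k\mathcal R$ for $k\in\mathcal K$. Each $t_k$ is at distance at least $r_k/16$ from $0$ and from the other chosen points. We have $\Var(Y_t|\mathcal F_s)\ge c(t-s)^{2H}$. Conditioning in chronological order gives
\[
\P\big(|Y_{t_k}|\le\eps r_k^H\text{ for all }k\in\mathcal K\big)\le(c\eps)^{|\mathcal K|}.
\]
Integrate over the $t_k$ and apply Markov's inequality. The probability that all scales in $\mathcal K$ are $\eps$-flat is then at most $(c'\eps)^{|\mathcal K|}$, with $c'$ depending only on $\bar H$. So, for small $\eps$, (ii) fails at level $n$ with probability at most $(32^n+1)2^n(c'\eps)^{n/5}$, and this is summable.

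(iii) Repeat the proof of (i) with the kernel
\[
\tilde K_u(s)=K(u-s)-K(-s)-u\big(K(1-s)-K(-s)\big)
\]
and exponent $1/20$ in $\varpi$. Let $u,u'\in[-3,3]$ and $H\in[3/4,1)$. With absolute constants, $|\tilde K_u(s)-\tilde K_{u'}(s)|$ is at most $c|u-u'|^{1/4}$ for $|s|\le6$, and at most $c|u-u'||s|^{-3/2}$ for $s<-6$. It vanishes for $s>6$. Thus
\[
\int_\R|\tilde K_u(s)-\tilde K_{u'}(s)|^2\frac{ds}{\varpi(s)}\le c|u-u'|^{1/2},
\]
which replaces \eqref{weight} and has an absolute constant. \qed

\end{document}
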